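\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Concentration and Local Limit Theorems for Strongly Mixing Heavy-Tailed Data,\\ with Applications to the Partition Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds for the partition function, and its behaviour at negative orders, depend on how often a block sum is small. We study this question for strictly stationary sequences with a finite moment of some positive order. A mixing rate is assumed, but no Markov or other structure.

If the strong mixing coefficients are $O(k^{-\theta})$ with $\theta>1$, then the partial sums are either tight after centring or obey the Kolmogorov--Rogozin concentration bound $O(n^{-1/2})$. If the sums are attracted to an $\alpha$-stable law with $1<\alpha\le2$, and $\theta>2/(\alpha(\alpha-1))$, then the local limit theorem holds if and only if their characteristic functions tend to zero off the origin. There is also a lattice version. For absolutely regular sequences, $\theta>1/2$ suffices for the first result and for the Gaussian case of the second, and $1/2$ cannot be lowered.

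The local limit theorem is applied to find limit laws for a truncated partition function of negative order.
\end{abstract}

\section{Introduction}

The partition function averages the $q$-th absolute powers of the sums of consecutive blocks of data. Grahovac et al.\ (2013) studied its growth for $q>0$ when the data are heavy-tailed and strongly mixing at an exponential rate, and based a method of tail index inference on it. Upper bounds for this statistic come from moment inequalities. Lower bounds require one to know that block sums are rarely small. So does the study of negative orders, which in multifractal analysis describe the most regular parts of a path (Grahovac and Leonenko, 2014).

Mixing and heavy tails do not by themselves prevent small sums. If $X_i=\xi_i-\xi_{i-1}$ with i.i.d.\ Pareto $\xi_i$, then block sums do not grow at all. Theorem 1 of Grahovac et al.\ (2013), as stated there, therefore needs a hypothesis against cancellation. Herrndorf (1983) showed that sums can be tight even for uncorrelated, rapidly mixing variables.

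For independent data, small sums are controlled by two classical results. The Kolmogorov--Rogozin inequality bounds the probability of a fixed interval by $O(n^{-1/2})$, whatever the tails (Rogozin, 1961). The local limit theorems of Gnedenko and of Stone (1965) give its exact asymptotics. The purpose of this paper is to prove both under a strong mixing rate.

The closest earlier result is that of Bradley (1994): the sums of a stationary strongly mixing sequence are either tight after centring or dissipate. No rate is given there. Fotopoulos (1992), following Yoshihara, studied concentration functions of mixing sums. Berry--Esseen theorems also give concentration bounds. They need higher moments, and they either lose logarithmic factors (Tikhomirov, 1980) or assume uniform mixing (Rio, 1996) or an i.i.d.\ representation (Jirak, 2016).

Local limit theorems are known for Markov chains and dynamical systems (Nagaev, 1957; Guivarc'h and Hardy, 1988; Aaronson and Denker, 2001; Merlev\`ede et al., 2021; Dolgopyat and Sarig, 2023) and for Gibbs fields (Dobrushin and Tirozzi, 1977). G\"otze and Hipp (1983) handle high frequencies through an approximate Markov property and a conditional Cram\'er condition. These arguments use a transfer operator or conditional independence, and strong mixing supplies neither. We know of no earlier local limit theorem for general strongly mixing sequences, or even for general $1$-dependent ones.

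Section 2 states the two main theorems and explains the method. Section 3 applies them to the partition function. Section 4 gives examples, one of which establishes the sharpness claim. The limits of the results are discussed in Section 5, and the proofs are in Section 6.

\section{Block sums}

Let $X_i$, $i\in\mathbb Z$, be a strictly stationary real sequence, and put
\[
Y_n=X_1+\dots+X_n,\qquad \phi_n(u)=Ee^{iuY_n}.
\]
Let $\mathcal F_j=\sigma(X_i,i\le j)$ and $\mathcal F^j=\sigma(X_i,i\ge j)$. The strong mixing coefficient is
\[
a(k)=\sup_{A\in\mathcal F_0,\ B\in\mathcal F^k}|P(A\cap B)-P(A)P(B)|.
\]
The coefficient of absolute regularity $\beta(k)$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. Thus $a(k)\le\beta(k)$. We use one of the following conditions:
\begin{itemize}
\item[(M1)] $a(k)=O(k^{-\theta})$ for some $\theta>1$;
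\item[(M2)] $\beta(k)=O(k^{-\theta})$ for some $\theta>1/2$.
\end{itemize}
We call the sequence \emph{degenerate} if $Y_n-\mu_n$, $n\ge1$, is tight for some constants $\mu_n$.

\begin{theorem}\label{thm:conc}
Suppose that $E|X_1|^\gamma<\infty$ for some $\gamma>0$ and that (M1) or (M2) holds. Then either the sequence is degenerate, or there is a constant $C$, depending on its law, such that
\[
\sup_{x\in\mathbb R}P(x\le Y_n\le x+l)\le\frac{C(1+l)}{\sqrt n},\qquad n\ge1,\ l\ge0.
\]
\end{theorem}

The moment assumption holds for every distribution with a positive tail index. No limit theorem is assumed in Theorem \ref{thm:conc}. When one is available, it can be made local.

\begin{theorem}\label{thm:llt}
Suppose that $E|X_1|^\gamma<\infty$ for some $\gamma>0$ and that
\[
(Y_n-\mu_n)/b_n\overset{d}{\to}Z.
\]
Here $Z$ is $\alpha$-stable with density $p$, $1<\alpha\le2$, and $b_n$ is regularly varying with index $1/\alpha$. Suppose also that either
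\begin{equation}\label{eq:rate}
a(k)=O(k^{-\theta})\quad\text{for some }\theta>\frac{2}{\alpha(\alpha-1)},
\end{equation}
or $\alpha=2$ and (M2) holds.
\begin{itemize}
\item[(a)] The relation
\begin{equation}\label{eq:stone}
\sup_{x\in\mathbb R}\Big|b_nP(x\le Y_n<x+l)-l\,p\Big(\frac{x-\mu_n}{b_n}\Big)\Big|\to0
\end{equation}
holds for every $l>0$ if and only if $\phi_n(u)\to0$ for every $u\neq0$.
\item[(b)] If the $X_i$ are integer valued, then
\[
\sup_{x\in\mathbb Z}\Big|b_nP(Y_n=x)-p\Big(\frac{x-\mu_n}{b_n}\Big)\Big|\to0
\]
if and only if $Y_n$ is asymptotically uniformly distributed modulo every integer $d\ge2$.
\end{itemize}
\end{theorem}

To see the difficulty, recall that mixing is normally used by deleting some summands so as to create a gap. A gap of $k$ terms changes $Y_n$ by an amount of order $b_k$. Intervals of fixed length therefore allow only bounded gaps, and then the mixing error does not tend to zero.

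We use stationarity instead, and slide the block along the sequence. With $m=\lfloor n/2\rfloor$ we have $\phi_n(u)=EM_u$, where
\begin{equation}\label{eq:slide}
M_u=\frac1m\sum_{j=1}^me^{iu(Y_{n+j}-Y_j)}.
\end{equation}
All these blocks contain $X_{m+1},\dots,X_n$. In $|M_u|^2$ this common part cancels exactly, which creates a gap of length $n/2$ at no cost. This gives $|\phi_n(u)|\le Cn^{-1/2+\varepsilon}$ away from a discrete set of frequencies.

That bound is not quite enough. In $M_u\overline{M_{u'}}$, however, the common part appears only with frequency $u-u'$. For nearby $u$ and $u'$ this frequency is low, and long gaps are allowed again. Hence most pairs $M_u$, $M_{u'}$ in a short interval of frequencies are nearly orthogonal, and integration in $u$ gains a further power of $n$.

\begin{remark}
Let $T$ be the shift. Let $H$ be the group of those $u$ for which
\begin{equation}\label{eq:H}
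e^{iuX_1}=\lambda\,Q\,\overline{Q\circ T}\quad\text{a.s.}
\end{equation}
for some constant $\lambda$ and some measurable function $Q$ of the sequence with $|Q|=1$. This is the obstruction familiar from Guivarc'h and Hardy (1988). Lemma \ref{lem:zo} shows that $\phi_n(u)\to0$ for all $u\notin H$, and that $Q$ is measurable with respect to both $\mathcal F_0$ and $\mathcal F^1$. If these two $\sigma$-fields share only trivial events, up to null sets, the condition in (a) just says that $X_1$ is non-lattice.
\end{remark}

\begin{remark}
For bounded variables with positive asymptotic variance, the central limit theorem holds when $\sum a(k)<\infty$ (Ibragimov and Linnik, 1971, Theorem 18.5.4). For $\alpha=2$, condition \eqref{eq:rate} reads $\theta>1$. So the local theorem holds in the same range of polynomial rates.
\end{remark}

\section{Applications to the partition function}

For an integer block length $t\le n$, put $N=\lfloor n/t\rfloor$ and $B_i=Y_{it}-Y_{(i-1)t}$. The partition function is $S_q(n,t)=N^{-1}\sum_{i\le N}|B_i|^q$.

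\subsection{The baseline}

Grahovac et al.\ (2013) compare empirical scaling functions with the baseline $q/2$. For a non-degenerate sequence as in Theorem \ref{thm:conc}, the expected proportion of blocks with $|B_i|\le\varepsilon\sqrt t$ is at most $C(\varepsilon+t^{-1/2})$. By Markov's inequality,
\[
P\big(S_q(n,t)<\tfrac12\varepsilon^qt^{q/2}\big)\le2C(\varepsilon+t^{-1/2}),\qquad q>0.
\]
So cancellation either stops the growth of block sums completely, or leaves the partition function at least of the baseline order.

\subsection{Negative orders}

Mixing gives no control of block sums at arbitrarily fine resolution. For $q<0$ we therefore use the truncated statistic
\[
S^*_q(n,t)=\frac1N\sum_{i=1}^N\max(1,|B_i|)^q.
\]

\begin{theorem}\label{thm:neg}
Suppose that the assumptions of Theorem \ref{thm:llt} hold with \eqref{eq:rate} and $\mu_n=0$, and that $\phi_n(u)\to0$ for all $u\ne0$. Let $t=t_n\asymp n^s$ with $s\in(0,1)$, and put $s_*=\alpha/(\alpha+1)$.
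\begin{itemize}
\item[(a)] If $-1<q<0$, then $b_t^{-q}S_q^*(n,t)\overset{P}{\to}E|Z|^q$.
\item[(b)] If $q<-1$ and $s<s_*$, then $b_tS^*_q(n,t)\overset{P}{\to}2p(0)q/(q+1)$.
\item[(c)] If $q<-1$ and $s>s_*$, then $N^{1+q}b_t^{-q}S^*_q(n,t)\overset{d}{\to}\sum_k\Gamma_k^q$. Here $\Gamma_k$ are the points of a Poisson process of rate $2p(0)$ on $(0,\infty)$.
\end{itemize}
\end{theorem}

Since $\alpha>1$, we have $p(0)>0$. The limit in (c) is positive and stable with index $1/|q|$. In the three cases, $\ln S^*_q(n,t)/\ln n$ tends in probability to
\[
\frac{sq}{\alpha},\qquad-\frac s\alpha,\qquad\frac{sq}\alpha-(1+q)(1-s),
\]
respectively. The scaling thus has a break at $q=-1$, which is no evidence of multifractality. In case (b),
\[
\log_2\frac{S^*_q(n,t)}{S^*_q(n,2t)}\overset{P}{\to}\frac1\alpha.
\]
So the index of stability can be estimated from the smallest block sums.

\section{Examples}

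\subsection{Example 1 -- the exponent $1/2$}

Fix $0<\theta\le1/2$. Independently for each $i\in\mathbb Z$ and $j\ge1$, let an alarm go off at time $i$ with probability $2^{-j(1+\theta)}$ and silence the times $i+1,\dots,i+2^j$. A given time is not silenced with probability
\[
\pi_0=\prod_j(1-2^{-j(1+\theta)})^{2^j}>0.
\]
Put $X_i=0$ at silenced times and $X_i=\xi_i$ otherwise. The $\xi_i$ are i.i.d., uniform on $\{-1,0,1\}$ and independent of the alarms.

Alarms at times $i\le0$ affect $(X_i)_{i\ge k}$ with probability $O(k^{-\theta})$. If they are ignored, that part of the sequence is independent of $\mathcal F_0$. Hence $\beta(k)=O(k^{-\theta})$.

Given the alarms, $Y_n$ is a sum of $(\pi_0+o(1))n$ independent terms. So $Y_n/b_n$ is asymptotically standard normal with $b_n^2=2\pi_0n/3$, and $Y_n$ is asymptotically uniform modulo every $d$. But an alarm with $2n\le2^j<4n$ silences all of $1,\dots,n$ with probability at least $cn^{-\theta}$. Together with the classical local limit theorem, applied conditionally, this gives
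\[
P(Y_n=0)\ge(p(0)+o(1))/b_n+cn^{-\theta}.
\]
The conclusion of Theorem \ref{thm:conc} fails for $\theta<1/2$, and that of Theorem \ref{thm:llt}(b) fails for $\theta\le1/2$.

\subsection{Example 2 -- hidden periodicity}

Let $X_i=\xi_i+U_i-U_{i-1}$, with $\xi_i$ as above and $U_i$ an independent i.i.d.\ sequence, uniform on $[0,l]$. This sequence is $1$-dependent and has a density. For $u\in2\pi\mathbb Z$ we have $\phi_n(u)=|Ee^{iuU_1}|^2$. So \eqref{eq:stone} fails for $l=1/4$ and holds for $l=1$, although $H=2\pi\mathbb Z$ in both cases.

\subsection{Example 3 -- exponentially mixing heavy-tailed data}

In the setting of Grahovac et al.\ (2013), the moment condition holds, and so does \eqref{eq:rate} for every $\alpha\in(1,2]$. Theorem \ref{thm:conc} therefore applies for every tail index. If the tail index exceeds $2$ and the asymptotic variance is positive, the limit required in Theorem \ref{thm:llt} is given by Ibragimov and Linnik (1971, Theorem 18.5.3). For tail indices in $(1,2)$, conditions for a stable limit are in Bartkiewicz et al.\ (2011).

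\section{Summary and discussion}

Under (M1) or (M2) and a moment of some positive order, tightness is the only obstacle to the Kolmogorov--Rogozin bound. Under the assumptions of Theorem \ref{thm:llt}, periodicity is the only obstacle to passing from the integral to the local limit theorem.

Three questions remain open.
\begin{itemize}
\item The method gives no local limit theorem for $\alpha\le1$.
\item We do not know whether \eqref{eq:rate} is optimal. For $\alpha=2$ the critical strong mixing exponent lies between $1/2$ and $1$.
\item The moment condition enters only through Lemma \ref{lem:scale}, and we do not know whether it can be dropped.
\end{itemize}

\section{Proofs}

In Lemmas \ref{lem:scale}--\ref{lem:window} the sequence is non-degenerate, has a moment of order $\gamma\in(0,1]$, and satisfies (M1) or (M2). Under (M2) we may assume $\theta<1$. Constants $c,C>0$ may depend on the law and on fixed parameters, but not on $n$, $u$ or $x$.

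If $F$ is $\mathcal F_j$-measurable and $G$ is $\mathcal F^{j+k}$-measurable, both complex, then
\begin{equation}\label{eq:cov}
|EFG-EF\,EG|\le16a(k)\|F\|_\infty\|G\|_\infty
\end{equation}
(Ibragimov and Linnik, 1971, Theorem 17.2.1). Define
\[
\kappa_n(u)=\sup_{F,G}|E[Fe^{iuY_n}G]|,\qquad\tilde\kappa_n(u)=\sup_W|E[We^{iuY_n}]|.
\]
Here $F,G,W$ have modulus at most $1$ and are measurable with respect to $\mathcal F_0$, $\mathcal F^{n+1}$ and $\mathcal F_0\vee\mathcal F^{n+1}$, respectively. Both functions are even and continuous in $u$ and non-increasing in $n$. Also $|\phi_n|\le\kappa_n\le\tilde\kappa_n\le1$.

Put $f_n=|\phi_n|^2$ and $D_n=\sqrt{1-f_n}$. If $\tilde Y_n$ is the symmetrization of $Y_n$, then $\sqrt2D_n(u)=\|1-e^{iu\tilde Y_n}\|_2$. Hence $D_n$ is even and subadditive. For $\varepsilon_0\in(0,1/4)$, to be chosen in Lemma \ref{lem:block}, let
\[
\ell(u)=\inf\{n\ge1:f_n(u)<e^{-\varepsilon_0}\}.
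\]

\begin{lemma}\label{lem:scale}
Let $\rho=\gamma/4$. There is a function $\omega=\omega(u)=C|u|^\rho$ such that, for $|u|\le1$ and all $k,m\ge1$,
\begin{equation}\label{eq:mult}
|f_{km}-f_m^k|\le(k-1)\omega,\qquad|f_m-f_{m-1}|\le2\omega.
\end{equation}
Moreover, there is $\delta>0$ such that $c|u|^{-\rho}\le\ell(u)\le Cu^{-2}$ for $0<|u|\le\delta$.
\end{lemma}

\begin{proof}
We have $E|e^{iuY_j}-1|\le2j|u|^\gamma E|X_1|^\gamma$. Take $j=\lceil|u|^{-\gamma/2}\rceil$. Given consecutive blocks of lengths $n$ and $m$, delete the first $\min(j,m)$ terms of the second and apply \eqref{eq:cov}. Since $\theta>1/2$, this gives $|\phi_{n+m}-\phi_n\phi_m|\le C|u|^\rho$. Also $1-f_1\le C|u|^\rho$. These bounds imply \eqref{eq:mult}, and hence $\ell\ge c/\omega$.

Suppose that $\ell(u)=\infty$. Then $y=\inf_nf_n(u)\ge1/2$ satisfies $y\le y^2+\omega$, so
\begin{equation}\label{eq:flat}
\sup_n(1-f_n(u))\le2\omega(u).
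\end{equation}
By subadditivity of $D_n$ there is therefore $\delta_0>0$ with the following property: if $u,u'\in(0,\delta_0]$ and $\ell(u)=\ell(u')=\infty$, then $\ell(u+u')=\infty$.

If $\ell=\infty$ along a sequence decreasing to $0$, then $\ell=\infty$ on a dense subset of $(0,\delta_0]$. By continuity, \eqref{eq:flat} holds on the whole interval. The $\tilde Y_n$ are then tight and the sequence is degenerate, which is excluded. So $\ell<\infty$ on some interval $(0,\delta]$, and we may take $\delta$ as small as needed. The sets $\{\ell\le n\}$ are open, so $\ell$ is bounded on $[\delta/2,\delta]$.

Now let $0<u\le\delta/2$. Put $\omega=\omega(2u)$, $L=\ell(2u)$, $k=\lceil\omega^{-1/2}\rceil$ and $m=\lceil L/k\rceil$. Then
\[
L\le km\le L+k\le L(1+C\sqrt\omega).
\]
By \eqref{eq:mult}, $f_m(2u)^k\le e^{-\varepsilon_0}+3k\omega$. Therefore
\[
1-f_m(u)\ge\frac{1-f_m(2u)}4\ge\frac{\varepsilon_0-C\sqrt\omega}{4k}.
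\]
Take $k'=4k+K$, with $K$ a large fixed integer. For small $\delta$ we obtain
\[
f_{k'm}(u)\le\exp\Big\{-\Big(1+\frac K{4k}\Big)(\varepsilon_0-C\sqrt\omega)\Big\}+5k\omega<e^{-\varepsilon_0}.
\]
Thus $\ell(u)\le4\ell(2u)(1+Cu^{\rho/2})$. Iterate until the argument reaches $[\delta/2,\delta]$. The product of the error factors is bounded, so $\ell(u)\le Cu^{-2}$.
\end{proof}

The next lemma treats low frequencies. It uses Bernstein blocks and an expansion of the gap factors, in the spirit of Tikhomirov (1980).

\begin{lemma}\label{lem:block}
Let $0<\theta'<\theta$. If $\varepsilon_0$, and then $\delta$, are small enough, then
\[
\kappa_n(u)\le Ce^{-cn/\ell(u)}+C\ell(u)^{-\theta'},\qquad0<|u|\le\delta,\ n\ge1.
\]
Under (M2) the same bound holds for $\tilde\kappa_n(u)$.
\end{lemma}

\begin{proof}
Write $\ell=\ell(u)$ and $\eta=\sqrt{2\varepsilon_0}$. By \eqref{eq:mult} there is an integer $R=R(\varepsilon_0)$ such that, for small $\delta$,
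\[
1-f_\ell(u)\le\eta^2,\qquad|\phi_{R\ell}(u)|\le\eta.
\]
Let $1\le k\le n/((R+2)\ell)$. Starting at time $1$, lay down $k+1$ short blocks of length $\ell$, alternating with $k$ long blocks of length $R\ell$. Write the factor of $e^{iuY_n}$ that belongs to the $j$-th short block as $\phi_\ell(u)+\Delta_j$. Then $|\Delta_j|\le2$ and $E|\Delta_j|\le\eta$.

Expanding the product splits $E[Fe^{iuY_n}G]$ into $2^{k+1}$ terms. Consider a term with $r$ factors $\Delta_j$.

If $r\ge k/4$, the term is at most $E\prod|\Delta_j|$. By \eqref{eq:cov}, this is at most $\eta^{k/4}+Ck2^ka(\ell)$.

If $r<k/4$, apply \eqref{eq:cov} at every short block that has been replaced by a constant. Up to an error $Ck2^ka(\ell)$, the term becomes a product of expectations. At least $k/2$ long blocks have constants on both sides, so this product is at most $2^r\eta^{k/2}$.

Altogether,
\[
\kappa_n(u)\le C(4\eta^{1/4})^k+C8^k\ell^{-\theta}.
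\]
Choose $\varepsilon_0$ so that $4\eta^{1/4}\le8^{-\theta'/(\theta-\theta')}$. Take for $k$ the integer part of
\[
\min\Big\{\frac n{(R+2)\ell},\ (\theta-\theta')\log_8\ell\Big\}.
\]
This proves the bound, the case $k=0$ being trivial.

Under (M2), the pieces separated by the constant short blocks have a joint law within $Ck\beta(\ell)$ of the product of their laws. Under the product law the isolated long blocks are independent of everything else, including $W$. So the same proof applies to $\tilde\kappa_n$.
\end{proof}

\begin{lemma}\label{lem:zo}
The group $H$ defined by \eqref{eq:H} is discrete. For $w\in H$, the function $Q$ is both $\mathcal F_0$- and $\mathcal F^1$-measurable, and $\kappa_n(u+w)=\kappa_n(u)$. On compact sets disjoint from $H$, $\kappa_n\to0$ uniformly.
\end{lemma}

\begin{proof}
Measurability is understood up to null sets. For $w\in H$,
\begin{equation}\label{eq:cob}
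e^{iwY_n}=\lambda^nQ\,\overline{Q\circ T^n}.
\end{equation}
Let $Q^{(k)}=E[Q\mid X_{-k},\dots,X_k]$ and $n>k$. In $L^1$, the variable $Q$ is within $\|Q-Q^{(k)}\|_1$ of $\bar\lambda^ne^{iwY_n}Q^{(k)}\circ T^n$, which is $\mathcal F^1$-measurable. The variable $Q\circ T^n$ is equally close to $\lambda^ne^{-iwY_n}Q^{(k)}$, which is $\mathcal F_n$-measurable. Letting $k\to\infty$ gives both measurability claims. The factor \eqref{eq:cob} can thus be absorbed into $F$ and $G$, which proves periodicity.

In particular $\kappa_n=1$ on $H$. By Lemmas \ref{lem:scale} and \ref{lem:block}, $\lim_n\kappa_n(u)<1$ for small $u\neq0$. So $H$ is discrete.

Suppose now that $\kappa_n(u)>\kappa>0$ for all $n$. We show that $u\in H$. Choose admissible $F_n,G_n$ such that $Q_n=e^{iuY_n}G_n$ and $W_n=F_nQ_n$ satisfy $EW_n\ge\kappa$. For $m<n$, the variable $Q_m\overline{Q_n}$ is $\mathcal F^{m+1}$-measurable. Hence
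\[
|EW_m\overline{W_n}|\le|EQ_m\overline{Q_n}|+16a(m).
\]
If $Q_n\to0$ weakly in $L^2$, we could choose $n_1<\dots<n_K$ so that the right side is at most $1/K$ for every pair. Then
\[
\kappa^2\le E\Big|\frac1K\sum_jW_{n_j}\Big|^2\le\frac2K,
\]
which is false for large $K$. So $(Q_n)$ has a weak limit point $Q\ne0$. It belongs to
\[
\mathcal T=\bigcap_{m\ge0}e^{iuY_m}L^2(\mathcal F^{m+1}),
\]
an intersection of decreasing closed subspaces.

For any $Q'\in\mathcal T$, the variable $Q'\bar Q$ is measurable with respect to the tail $\sigma$-field. By mixing it is constant. Taking $Q'=Q$, we may assume $|Q|=1$. Taking $Q'=e^{iuX_1}Q\circ T$, which lies in $\mathcal T$, gives \eqref{eq:H}.

Thus $\kappa_n$ decreases to $0$ off $H$. Uniformity follows from Dini's theorem.
\end{proof}

Write $\|u\|$ for the distance from $u$ to $H$. The next lemma turns the qualitative decay of Lemma \ref{lem:zo} into a rate. Its recursion is modelled on the usual variance estimate for $\rho$-mixing sequences (Ibragimov, 1975).

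\begin{lemma}\label{lem:square}
For all $\varepsilon>0$ and $U<\infty$ there is $C$ such that
\[
\sum_{k=0}^nf_k(u)\le Cn^\varepsilon\|u\|^{-2},\qquad n\ge1,\ |u|\le U,\ u\notin H.
\]
\end{lemma}

\begin{proof}
We may take $\varepsilon$ small. Let $\nu(m)$ be the operator norm of the Gram matrix $\Sigma_m$ of $e^{iuY_1},\dots,e^{iuY_m}$. Thus
\[
\nu(m)=\sup_{\sum|c_j|^2=1}E\Big|\sum_{j=1}^mc_je^{iuY_j}\Big|^2\le m.
\]
Fix an integer $K$ with $K^\varepsilon\ge5$. Let $m_0$ be the first $m$ for which $\kappa_m(u)\le1/(32K^3)$. Then $m_0\le C\|u\|^{-2}$. For small $\|u\|$ this follows from Lemmas \ref{lem:scale} and \ref{lem:block} and periodicity. For the other $u$ it follows from the uniform convergence in Lemma \ref{lem:zo}.

Let $m\ge m_0$, and let $F$ and $G$ be bounded and measurable with respect to $\mathcal F_0$ and $\mathcal F^{m+1}$. Put $F'=F1\{|F|\le4K\|F\|_2\}$ and $F''=F-F'$, so that $E|F''|\le\|F\|_2/(4K)$. Split $G$ in the same way. Use the definition of $\kappa_m$ for $F'G'$, and use \eqref{eq:cov} for $|F''||G|$ and $|F'||G''|$. This gives
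\begin{equation}\label{eq:rho}
|E[Fe^{iuY_m}G]|\le K^{-1}\|F\|_2\|G\|_2+32a(m)\|F\|_\infty\|G\|_\infty.
\end{equation}

Split $\sum_{j\le Km}c_je^{iuY_j}$ into $K$ consecutive sums $V_1,\dots,V_K$ of $m$ terms each. Let $w_j$ be the Euclidean norm of the coefficients of $V_j$. Then $\|V_j\|_2^2\le w_j^2\nu(m)$ and $\|V_j\|_\infty^2\le w_j^2m$. For $k\ge j+2$,
\[
V_k\overline{V_j}=\big(\overline{V_j}e^{iuY_{jm}}\big)\,e^{iu(Y_{(j+1)m}-Y_{jm})}\,\big(V_ke^{-iuY_{(j+1)m}}\big).
\]
After a shift, this has the form treated in \eqref{eq:rho}. Use the Cauchy--Schwarz inequality when $|j-k|\le1$, and note that $(\sum w_j)^2\le K$. We obtain
\[
\nu(Km)\le4\nu(m)+32Kma(m).
\]

Under (M1), iteration from $m_0$ gives $\nu(m)\le Cm_0m^\varepsilon$ for all $m$. The lemma follows, since
\[
n\sum_{k=0}^nf_k\le\operatorname{tr}\Sigma_{2n}^2\le2n\,\nu(2n).
\]

Under (M2), iteration gives $\nu(m)\le C(m_0m^\varepsilon+m^{1-\theta})$, and one more step is needed. For $1\le j,k\le3m$ put
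\[
F_j=e^{iu(X_{1-j}+\dots+X_0)},\qquad G_k=e^{iu(Y_{m+k}-Y_m)}.
\]
If $\sum|c_{jk}|^2=1$, then
\[
\Big|\sum_{j,k}c_{jk}\phi_{j+m+k}(u)\Big|\le E\Big|\sum_{j,k}c_{jk}F_jG_k\Big|\le\nu(3m)+3m\beta(m).
\]
Indeed, the random sum has modulus at most $3m$. If $(F_j)$ and $(G_k)$ were independent, the Gram matrix of the $F_jG_k$ would be a tensor product of norm $\nu(3m)^2$.

Take the supremum over $(c_{jk})$. Each integer $r\in(2m,4m]$ equals $j+m+k$ for at least $m$ pairs $(j,k)$. Therefore
\[
\sum_{2m<r\le4m}f_r(u)\le C\big(m_0^2m^{2\varepsilon-1}+m^{1-2\theta}\big).
\]
Sum over $m=2^jm_0\le n$, and use $f_r\le1$ for $r\le2m_0$. Since $\theta>1/2$, the total is at most $Cm_0n^{2\varepsilon}$. As $\varepsilon$ was arbitrary, the lemma follows.
\end{proof}

The last lemma is a van der Corput argument, applied to the position of the block and to the frequency.

\begin{lemma}\label{lem:window}
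Fix $\varepsilon>0$ and $U<\infty$. Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $0<\sigma\le\delta$. Let $\chi$ be measurable, with $|\chi|\le1$, and zero outside $\{|u|\le U,\ \|u\|\ge\sigma\}$. Put $I=\int\chi(u)\phi_n(u)\,du$. Let $\mathcal E\subset[-\sigma,\sigma]$ be measurable and let $\zeta>0$.

Under (M1), if $\kappa_m\le\zeta$ on $[-\sigma,\sigma]\setminus\mathcal E$, then
\[
|I|\le Cn^{-1/2+\varepsilon}\ln(2/\sigma)\,(|\mathcal E|/\sigma)^{1/2}+C\zeta^{1/2}.
\]
Under (M2), if $\tilde\kappa_m\le\zeta$ on $[-\sigma,\sigma]\setminus\mathcal E$, then
\[
|I|\le Cn^{-1/2+\varepsilon}\ln(2/\sigma)\,(|\mathcal E|/\sigma+\zeta)^{1/4}+Cn^{-\theta}.
\]
The constants do not depend on $\sigma$, $\chi$, $\mathcal E$ or $\zeta$.
\end{lemma}

\begin{proof}
Cut $\{|u|\le U,\ \|u\|\ge\sigma\}$ into pieces $J$ by a grid of mesh $\sigma$. Put $v_J=Cn^{-1/2+\varepsilon}/\inf_J\|u\|$, with $C$ large. There are $O(1/\sigma)$ pieces. Since $H$ is discrete,
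\[
\sigma\sum_Jv_J\le Cn^{-1/2+\varepsilon}\ln(2/\sigma).
\]
The average \eqref{eq:slide} factors as
\begin{equation}\label{eq:factor}
M_u=e^{iu(Y_n-Y_m)}W_u,\qquad W_u=\frac1m\sum_{j=1}^me^{iu(Y_m-Y_j)}e^{iu(Y_{n+j}-Y_n)}.
\end{equation}
If $\mathcal F_m$ and $\mathcal F^{n+1}$ were independent, the second moment of $W_u$ would be $m^{-2}\sum_{j,k}f_{|j-k|}(u)$. By Lemma \ref{lem:square}, this is at most $v_J^2/2$ for $u\in J$.

Assume (M1). By \eqref{eq:cov}, applied term by term, the true second moment differs from this by at most $16a(m)\le C/n$. Hence $E|M_u|^2\le v_J^2$ on $J$. Expanding the product by means of \eqref{eq:factor} also gives
\[
|EM_u\overline{M_{u'}}|\le\kappa_m(u-u').
\]
Use the second-moment bound when $u-u'\in\mathcal E$, and the last inequality otherwise. Then
\[
\Big|\int_J\chi\phi_n\,du\Big|^2\le E\Big|\int_J\chi M_u\,du\Big|^2\le\sigma|\mathcal E|v_J^2+\sigma^2\zeta.
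\]
Take square roots and sum over $J$.

Assume (M2). For $R>0$ put $M'_u=M_u1\{|W_u|\le Rv_J\}$. Since $|W_u|\le1$, comparison with the product law gives
\[
E|M_u-M'_u|\le v_J/R+\beta(m).
\]
By \eqref{eq:factor}, $|EM'_u\overline{M'_{u'}}|\le R^2v_J^2\tilde\kappa_m(u-u')$. Hence
\[
\Big|\int_J\chi\phi_n\,du\Big|\le\sigma\big(v_J/R+\beta(m)\big)+\sigma Rv_J(|\mathcal E|/\sigma+\zeta)^{1/2}.
\]
Take $R=(|\mathcal E|/\sigma+\zeta)^{-1/4}$ and sum over $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conc}]
Assume that the sequence is non-degenerate. In Lemma \ref{lem:block} take $\theta'\in(1,\theta)$ under (M1), and $\theta'=1/2$ under (M2). Choose $\eta\in(0,1/4)$ with $\eta<\rho(1-2\eta)/2$. Under (M1), require also that $\theta'(1-2\eta)>1$. For large $n$ put
\[
r=n^{1-2\eta},\qquad\sigma=\inf\{u>0:\ell(u)\le r\},\qquad\mathcal E=\{|u|\le\sigma:\ell(u)>n^{1-\eta}\}.
\]
By Lemma \ref{lem:scale}, $n^{-C}\le\sigma\le Cr^{-1/2}$. On $[-\sigma,\sigma]$ we have $\ell>r$. So by Lemma \ref{lem:block}, the hypothesis of Lemma \ref{lem:window} holds with $\zeta=Cr^{-\theta'}$.

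We next bound $|\mathcal E|$. By continuity there is $j\le r$ with $f_j(\sigma)\le e^{-\varepsilon_0}$. Let $k=\lfloor n^\eta\rfloor$. For $u\in\mathcal E$ we have $kj<\ell(u)$, so \eqref{eq:mult} gives
\[
f_j(u)^k\ge e^{-\varepsilon_0}-k\omega(\sigma)\ge1/2.
\]
Hence $D_j\le k^{-1/2}$ on $\mathcal E$.

Since $D_j(0)=0$ and $D_j(\sigma)\ge c$, there are points $u_i\in[0,\sigma]$ with $D_j(u_i)=3ik^{-1/2}$, for $0\le i\le c\sqrt k/3$. By subadditivity, the sets $u_i+\mathcal E$ are disjoint. They lie in $[-\sigma,2\sigma]$, so $|\mathcal E|\le C\sigma n^{-\eta/2}$.

Lemma \ref{lem:window}, with $\varepsilon$ small, now shows that for each $U$
\begin{equation}\label{eq:high}
\int_{|u|\le U,\ \|u\|\ge\sigma}|\phi_n(u)|\,du=O(n^{-1/2-c}).
\end{equation}
Here we took for $\chi$ the conjugate of the phase of $\phi_n$. For $w\in H$, Lemmas \ref{lem:scale}--\ref{lem:zo} give
\[
\int_{-\sigma}^\sigma|\phi_n(w+u)|\,du\le C\int e^{-cnu^2}du+C\sigma\zeta=O(n^{-1/2}),
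\]
because $\sigma\zeta\le C/r$.

Let $g$ be continuous and integrable, and suppose that $\hat g(u)=\int g(y)e^{-iuy}dy$ has compact support. Then
\begin{equation}\label{eq:inv}
Eg(Y_n-x)=\frac1{2\pi}\int\hat g(u)e^{-iux}\phi_n(u)\,du.
\end{equation}
This is $O(n^{-1/2})$ uniformly in $x$. Take for $g$ a multiple of the Fej\'er kernel with $g\ge1_{[0,1]}$, and cover $[x,x+l]$ by unit intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:llt}]
The sequence is non-degenerate, and \eqref{eq:rate} implies (M1). We may take $b_n$ non-decreasing. The functions $f_n(v/b_n)$ converge locally uniformly to $e^{-c|v|^\alpha}$. In particular they are equicontinuous at $0$. It follows that
\[
c\le|u|\,b_{\ell(u)}\le C\quad\text{for small }u\neq0.
\]
So $\ell(u)=|u|^{-\alpha+o(1)}$. By Potter's bounds and $\alpha>1$, we also have $n/\ell(v/b_n)\ge c|v|$ for $C\le|v|\le\delta b_n$.

We first choose $\sigma\to0$, and a bound $\zeta$ for $\ell^{-\theta'}$ on $[-\sigma,\sigma]$, such that for each $U$
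\begin{equation}\label{eq:choice}
\sigma b_n\to\infty,\qquad\sigma\zeta b_n\to0,\qquad b_n\int_{|u|\le U,\ \|u\|\ge\sigma}|\phi_n(u)|\,du\to0.
\end{equation}
For $\alpha=2$, the choice in the previous proof works. This follows from \eqref{eq:high}, since $b_n=n^{1/2+o(1)}$ and $\sigma=n^{-1/2+\eta+o(1)}$.

For $\alpha<2$, condition \eqref{eq:rate} lets us choose $\theta'<\theta$ and $z$ with
\[
\frac2{\alpha^2\theta'}<z<1-\frac1\alpha.
\]
Take $\sigma=n^{-z}$ and $\mathcal E=\{|u|\le n^{-1/\alpha+\varepsilon}\}$. By Lemma \ref{lem:block}, Lemma \ref{lem:window} applies with $\zeta=n^{-z\alpha\theta'+o(1)}$. It bounds the integral in \eqref{eq:choice} by
\[
n^{(z-1-1/\alpha)/2+2\varepsilon}+n^{-z\alpha\theta'/2+o(1)}
\]
for large $n$. For small $\varepsilon$ both exponents are below $-1/\alpha$, and \eqref{eq:choice} follows.

(a) Suppose that $\phi_n(u)\to0$ for $u\neq0$, and multiply \eqref{eq:inv} by $b_n$. By \eqref{eq:choice}, only the $\sigma$-neighbourhoods of finitely many $w\in H$ contribute. On these,
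\[
|\phi_n(w+v/b_n)|\le\kappa_n(v/b_n)\le Ce^{-c|v|}+C\zeta,\qquad|v|\le\sigma b_n.
\]
The term $C\zeta$ integrates to $o(1)$, so dominated convergence applies in the variable $v$. The point $w=0$ contributes $\hat g(0)p((x-\mu_n)/b_n)+o(1)$, uniformly in $x$.

Now let $w\in H\setminus\{0\}$ and $u_n\to0$. By \eqref{eq:cob},
\[
\phi_n(w+u_n)=\lambda^nE[Qe^{iu_nY_n}\overline{Q\circ T^n}].
\]
Here $Q$ is $\mathcal F_0$-measurable and $Q\circ T^n$ is $\mathcal F^{n+1}$-measurable. Delete the first and last $j$ terms of $Y_n$ and apply \eqref{eq:cov}. Letting $n\to\infty$ and then $j\to\infty$ gives
\[
\phi_n(w+u_n)=\lambda^n|EQ|^2\phi_n(u_n)+o(1).
\]
With $u_n=0$, the hypothesis forces $EQ=0$. Hence $w$ contributes $o(1)$. We have proved that
\[
\sup_x\Big|b_nEg(Y_n-x)-p\Big(\frac{x-\mu_n}{b_n}\Big)\int g\Big|\to0.
\]
The indicator of an interval lies between two functions $g$ of this kind whose integrals are arbitrarily close (Vaaler, 1985). This gives \eqref{eq:stone}.

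Conversely, assume \eqref{eq:stone}. Sum it over the $O(b_n)$ cells of length $l$ that carry most of the mass. The laws of $\lfloor Y_n/l\rfloor$ and $\lfloor(\mu_n+b_nZ)/l\rfloor$ are then at total variation distance $o(1)$. Since $Ee^{iub_nZ}\to0$ for $u\neq0$, we get $\limsup|\phi_n(u)|\le2l|u|$. Let $l\to0$.

(b) Here $H$ is discrete and contains $2\pi$, so $H=(2\pi/d)\mathbb Z$ for some integer $d\ge1$. Replace \eqref{eq:inv} by
\[
P(Y_n=x)=\frac1{2\pi}\int_{-\pi/d}^{2\pi-\pi/d}e^{-iux}\phi_n(u)\,du.
\]
Asymptotic uniformity modulo $d$ gives $\phi_n(2\pi j/d)\to0$ for $0<j<d$, so the argument in (a) applies. The converse follows by summing the local limit theorem over a residue class.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Write $b=b_t$ and $B_i^*=\max(1,|B_i|)$. Note that $\theta>1$ and $b=o(t^\theta)$. By \eqref{eq:stone},
\begin{equation}\label{eq:unif}
\sup_xP(x\le Y_k<x+1)\le C/b_k,\qquad k\ge1.
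\end{equation}

(a) By \eqref{eq:unif}, $E(B_1^*/b)^{q'}$ is bounded for $-1<q'<q$. So $(B_1^*/b)^q$ is uniformly integrable, and it converges in law to $|Z|^q$. After truncation at a fixed level, the average of $N$ such variables has variance $O(1/N+a(t))$, by \eqref{eq:cov}. This proves (a).

(b) By \eqref{eq:stone} and \eqref{eq:unif},
\[
bE(B_1^*)^q\to p(0)\int\max(1,|x|)^qdx=\frac{2p(0)q}{q+1}.
\]
Use the Cauchy--Schwarz inequality for adjacent blocks and \eqref{eq:cov} for the others. This gives
\[
\operatorname{Var}S^*_q(n,t)\le\frac1N\Big(3E(B^*_1)^{2q}+32\sum_{k\ge1}a(kt)\Big)\le\frac C{Nb}.
\]
For $s<s_*$ we have $b/N\to0$, which proves (b).

(c) Now $r=b/N\to\infty$ and $Nt^{-\theta}\to0$. Fix $x>0$ and let $A_i=\{|B_i|\le xr\}$. By \eqref{eq:stone}, $NP(A_1)\to2p(0)x$.

We first show that $NP(A_1\cap A_2)\to0$. Fix small $\varepsilon,\eta>0$. Split $B_2=V_1+V_2+V_3$ into consecutive sums, the first two of lengths $\lfloor t/3\rfloor$ and $\lfloor\eta t\rfloor$. For large $n$,
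\[
A_2\subset\{|V_2|>\varepsilon b\}\cup\{|V_1+V_3|\le2\varepsilon b\}.
\]
By mixing,
\[
P(A_1,\ |V_2|>\varepsilon b)\le P(A_1)P(|V_2|>\varepsilon b)+Ct^{-\theta}.
\]
Let $g\ge1_{[-2,2]}$ be a multiple of a Fej\'er kernel. Apply \eqref{eq:cov} inside its Fourier integral, and then apply \eqref{eq:unif} to $V_3$. This gives
\[
E\Big[1_{A_1}\,g\Big(\frac{V_1+V_3}{\varepsilon b}\Big)\Big]\le C\varepsilon P(A_1)+C(\eta t)^{-\theta}.
\]
Since $V_2/b\overset{d}{\to}\eta^{1/\alpha}Z$, the claim follows on letting $n\to\infty$, then $\eta\to0$, and then $\varepsilon\to0$.

Let $h:[0,\infty)\to(0,1]$ be continuous and equal to $1$ on $[x,\infty)$. Divide the $N$ blocks into $K$ consecutive groups of nearly equal size, and drop one block between neighbouring groups. By \eqref{eq:cov}, $E\prod_ih(|B_i|/r)$ is within $o(1)$ of the product of the expectations over the groups. Within one group,
\[
\sum_{i<j}P(A_i\cap A_j)\le CK^{-2}+NP(A_1\cap A_2)+CNt^{-\theta}=CK^{-2}+o(1).
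\]
By the Bonferroni inequalities, the expectation over each group is
\[
1-\frac{2p(0)}K\int_0^\infty(1-h)+O(K^{-2})+o(1).
\]
Let $n\to\infty$ and then $K\to\infty$. This shows that the point process of the $|B_i|/r$ converges to a Poisson process of rate $2p(0)$ on $[0,\infty)$.

Finally, \eqref{eq:unif} gives $P(\min_i|B_i|\le1)\le CN/b\to0$. It also gives, for large $n$,
\[
E\sum_i(|B_i|/r)^q1\{|B_i|>xr\}\le Cx^{q+1}.
\]
Apply the continuous mapping theorem on $[0,x]$ and let $x\to\infty$. Then $\sum_i(B_i^*/r)^q\overset{d}{\to}\sum_k\Gamma_k^q$, which is (c).
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aaronson, J. and M. Denker (2001). Local limit theorems for partial sums of stationary sequences generated by Gibbs--Markov maps. \emph{Stoch. Dyn.} 1, 193--237.

Bartkiewicz, K., A. Jakubowski, T. Mikosch and O. Wintenberger (2011). Stable limits for sums of dependent infinite variance random variables. \emph{Probab. Theory Related Fields} 150, 337--372.

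Bradley, R. C. (1994). On the dissipation of partial sums from a stationary strongly mixing sequence. \emph{Stochastic Process. Appl.} 54, 281--290.

Dobrushin, R. L. and B. Tirozzi (1977). The central limit theorem and the problem of equivalence of ensembles. \emph{Comm. Math. Phys.} 54, 173--192.

Dolgopyat, D. and O. Sarig (2023). \emph{Local Limit Theorems for Inhomogeneous Markov Chains}. Springer.

Fotopoulos, S. B. (1992). A note on the Doeblin--L\'evy--Kolmogorov--Rogozin inequality for concentration functions with stationary random variables. \emph{Yokohama Math. J.} 40, 11--18.

G\"otze, F. and C. Hipp (1983). Asymptotic expansions for sums of weakly dependent random vectors. \emph{Z. Wahrsch. Verw. Gebiete} 64, 211--239.

Grahovac, D., M. Jia, N. N. Leonenko and E. Taufer (2013). Asymptotic properties of the partition function and applications in tail index inference of heavy-tailed data. arXiv:1310.0333.

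Grahovac, D. and N. N. Leonenko (2014). Bounds on the support of the multifractal spectrum of stochastic processes. arXiv:1406.2920.

Guivarc'h, Y. and J. Hardy (1988). Th\'eor\`emes limites pour une classe de cha\^{\i}nes de Markov et applications aux diff\'eomorphismes d'Anosov. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 24, 73--98.

Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. \emph{Ann. Probab.} 11, 809--813.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. \emph{Theory Probab. Appl.} 20, 135--141.

Ibragimov, I. A. and Yu. V. Linnik (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.

Jirak, M. (2016). Berry--Esseen theorems under weak dependence. \emph{Ann. Probab.} 44, 2024--2063.

Merlev\`ede, F., M. Peligrad and C. Peligrad (2021). On the local limit theorems for psi-mixing Markov chains. \emph{ALEA} 18, 1221--1239.

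Nagaev, S. V. (1957). Some limit theorems for stationary Markov chains. \emph{Theory Probab. Appl.} 2, 378--406.

Rio, E. (1996). Sur le th\'eor\`eme de Berry--Esseen pour les suites faiblement d\'ependantes. \emph{Probab. Theory Related Fields} 104, 255--282.

Rogozin, B. A. (1961). An estimate for concentration functions. \emph{Theory Probab. Appl.} 6, 94--97.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} 36, 546--551.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 790--809.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 183--216.
\par}

\end{document}
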